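# A Short Proof of Convergence for Actor-Critic with Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Paschalidis and Olshevsky proved that single-timescale actor-critic, with a projected critic network of any depth, has average actor and critic errors $\tilde O(1/\sqrt T)+O(\epsilon)+\tilde O(1/\sqrt m)$. Here $T$ is the number of iterations, $m$ the width, and $\epsilon$ the approximation error. We derive their theorem from three short lemmas, with the sharper bound $O(1/\sqrt T+\epsilon^2+1/m)$ under both i.i.d. and Markov sampling. The argument uses the small output scale of their network. Three further lemmas give a proof that does not rely on this scale and also covers the usual neural tangent scaling. In that proof, Markov sampling is handled by a telescoping sum along the trajectory.

## 1 Introduction

*Actor-Critic (AC)* methods improve a policy by stochastic gradient steps while a critic estimates its $Q$-function by *Temporal Difference (TD)* learning. In the single-timescale version, the two updates run together with proportional step-sizes. Each feeds its errors into the other, and under Markov sampling both are correlated with the data.

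For linear critics and i.i.d. samples, Chen et al. (2021) and Shen & Chen (2022) controlled this feedback with Lyapunov functions, and Olshevsky & Gharesifard (2023) with a small-gain theorem. Chen & Zhao (2023) treated Markov samples by comparing the trajectory with an auxiliary chain over windows of length $O(\log T)$. Tian et al. (2023), hereafter TPO, extended this line of work to neural critics of any depth. Their proof has 22 lemmas and imports a Hessian bound for wide networks from Liu et al. (2020). Chen et al. (2026) have since obtained an $\tilde O(T^{-1/2})$ rate for deep networks with continuous spaces and average rewards, by controlling three coupled errors.

Table 1: Proofs for single-timescale AC under Markov sampling.

| Reference | Critic | Actor-critic feedback | Markov dependence | Term in $T$ | Term in $m$ |
|---|---|---|---|---|---|
| Chen & Zhao (2023) | Linear | System of inequalities | Auxiliary chain | $\log^2T/\sqrt T$ | N/A |
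| TPO | Any depth | Nonlinear small gain | Auxiliary chain | $\log^2T/\sqrt T$ | $\tilde O(1/\sqrt m)$ |
| Theorem 3.1 | That of TPO | No analysis needed | No analysis needed | $1/\sqrt T$ | $O(1/m)$ |
| Theorem 3.2 | Any depth, either scale | One substitution | Telescoping sum | $1/\sqrt T$ | $O(\log m/m)$ |

We give an elementary proof of the main theorem of TPO. Their network is $O(1/\sqrt m)$-Lipschitz in its weights, so every critic in the projection ball is almost as accurate as the best one. The theorem then follows from the descent inequality for the actor.

This also shows that, at their output scale, the theorem says little about learning by the critic. We therefore give a second short proof that remains valid when the critic's output can move by a constant amount. Neither proof uses a lemma of TPO. The only results we quote are the policy gradient theorem, Hoeffding's inequality, and the standard bound on the norm of a Gaussian matrix.

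## 2 Preliminaries

### 2.1 Markov Decision Processes

Fix a finite MDP $(S,A,P_{\rm env},r,\gamma)$ with $\gamma\in(0,1)$ and starting state $s_0$. We write $z=(s,a)$ and abbreviate the policy $\pi(a|s,\theta)$ to $\pi_\theta(z)$. The transition matrix on pairs is $P_\theta(z'|z)=P_{\rm env}(s'|z)\pi_\theta(z')$. The $Q$-function and the value are determined by

$$Q^*_\theta=r+\gamma P_\theta Q^*_\theta,\qquad V^*_\theta=\sum_a\pi_\theta(s_0,a)Q^*_\theta(s_0,a).\tag{1}$$

Let $\nu_\theta$ be the law of the pair reached from $s_0$ under $\pi_\theta$ after $N$ transitions, where $P(N=n)=(1-\gamma)\gamma^n$. The policy gradient theorem (Sutton et al. (1999)) states that

$$\nabla V^*_\theta=\frac1{1-\gamma}\,\mathbb E_{z\sim\nu_\theta}\big[Q^*_\theta(z)\nabla\ln\pi_\theta(z)\big].\tag{2}$$

### 2.2 Parameterized Value Function and Policy

The critic encodes $z$ as $x^{(0)}\in\mathbb R^d$ and has $K$ hidden layers of width $m$:

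$$y^{(k)}=w^{(k)}x^{(k-1)},\qquad x^{(k)}=\frac{\sigma(y^{(k)})}{\sqrt m},\qquad Q(z,w)=\zeta\, b^Tx^{(K)}.$$

The output scale of TPO is $\zeta=1/\sqrt m$. The neural tangent scaling of Liu et al. (2020) corresponds to $\zeta=1$. We consider these two values.

The vector $b$ is not trained, and $w=(w^{(1)},\dots,w^{(K)})$ is kept in the ball $W=\{w:\|w-w_0\|\le\sigma_w\}$ of constant radius. An unmarked norm is Euclidean (Frobenius for matrices), and $Q(w)$ denotes the vector $(Q(z,w))_z$.

**Assumption 2.1** (Policy). *For every $z$, the function $\theta\mapsto\nabla\ln\pi_\theta(z)$ is bounded and Lipschitz.*

**Assumption 2.2** (Network). *We have $\|x^{(0)}\|\le1$ and $\|b\|_\infty\le1$. The function $\sigma$ is $L_\sigma$-Lipschitz and $\sigma'$ is $H_\sigma$-Lipschitz. The entries of $w_0$ are independent standard Gaussians.*

Put $\kappa=\sigma_w+\max_k\|w_0^{(k)}\|_{\rm op}/\sqrt m$, so that

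$$\|w^{(k)}\|_{\rm op}\le\kappa\sqrt m\qquad\text{for all }w\in W.\tag{3}$$

The operator norm of a standard Gaussian $m\times n$ matrix exceeds $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek (2001), Theorem II.13). Hence $\kappa\le\sigma_w+2+\sqrt d$ with probability at least $1-Ke^{-m/2}$, and each moment of $\kappa$ is bounded uniformly in $m$. We condition on the initialization and treat $\kappa$ as a constant.

### 2.3 Neural Actor-Critic

Fix $c,\rho>0$. The critic has step-size $\alpha=c/\sqrt T$ and the actor has step-size $\rho\alpha$:

$$w_{t+1}=\mathbf{Proj}_W\{w_t+\alpha\delta_t\nabla Q(z_t,w_t)\},\qquad\theta_{t+1}=\theta_t-\rho\alpha g_t,$$

where

$$\delta_t=r(z_t)+\gamma Q(z'_t,w_t)-Q(z_t,w_t),\qquad g_t=\frac{Q(\hat z_t,w_t)}{1-\gamma}\nabla\ln\pi_{\theta_t}(\hat z_t).$$

We keep the sign convention of TPO, under which the actor minimizes $V^*_\theta$.

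The action $a_t$ is drawn from $\pi_{\theta_t}$ at $s_t$, and then $z'_t=(s'_t,a'_t)$ is drawn from $P_{\theta_t}(\cdot|z_t)$. A separate rollout supplies $\hat z_t\sim\nu_{\theta_t}$. Under *Markov sampling*, $s_{t+1}=s'_t$. Under *i.i.d. sampling*, $z_t$ is drawn afresh from the stationary distribution $\mu_{\theta_t}$ of $P_{\theta_t}$. We write $\mathbb E_t$ for expectation given the history before step $t$, which includes $w_t$, $\theta_t$ and, in the Markov case, $s_t$.

### 2.4 Approximation and Mixing Assumptions

**Assumption 2.3** (Approximation). *For each $\theta$ there is $\hat w_\theta\in W$ with $\|Q(\hat w_\theta)-Q^*_\theta\|_\infty\le\epsilon$.*

We take $\epsilon$ to be bounded by a constant, so $\epsilon^2=O(\epsilon)$. This loses nothing for the network of TPO, where $Q$ and $Q^*_\theta$ are both bounded (Lemmas B.1 and B.2). The next two assumptions are needed only for our second theorem.

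**Assumption 2.4** (Regularity). *The Jacobian $J_\theta$ of $\theta\mapsto\hat w_\theta$ is bounded and Lipschitz in operator norm. For some constant $\lambda'>0$, we have $\|Q(w)-Q(\hat w_\theta)\|\ge\lambda'\|w-\hat w_\theta\|$ for all $\theta$ and $w\in W$.*

**Assumption 2.5** (Mixing and exploration). *There are constants $C_0,\mu_{\min}>0$ and $\beta\in[0,1)$ such that, for every $\theta$, all entries of $\mu_\theta$ are at least $\mu_{\min}$. From any starting state, the law of the state after $\tau$ steps of $\pi_\theta$ is within $C_0\beta^\tau$ of stationarity in $\ell_1$.*

All five are hypotheses of TPO. In four places their displayed assumptions are terser than their text and proofs, and we follow the latter:

- $\nabla\ln\pi_\theta$ is Lipschitz (their Section 2.5 and Lemma C.12).
- $\hat w_\theta$ lies in $W$ (their abstract and Lemma E.1).
- The Hessian bound on $\hat w_\theta$ is two-sided (their Lemma C.18).
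- The bound $\mu_{\min}$ applies to state-action pairs (their Section 2.6 and Lemma C.3).

## 3 Our Main Results

The critic error is measured by the quadratic form of Ollivier (2018),

$$\mathcal N_\theta(f)=(1-\gamma)\,\mathbb E f(z)^2+\frac\gamma2\,\mathbb E\big(f(z')-f(z)\big)^2,\qquad z\sim\mu_\theta,\quad z'\sim P_\theta(\cdot|z).$$

We need only the immediate bound $\mathcal N_\theta(f)\le2\|f\|_\infty^2$. Writing $\operatorname{Av}[X_t]=\frac1T\sum_{t=1}^T\mathbb E X_t$, the two errors are

$$\Delta_V=\operatorname{Av}\big[\|\nabla V^*_{\theta_t}\|^2\big],\qquad\Delta_Q=\operatorname{Av}\big[\mathcal N_{\theta_t}(Q(w_t)-Q(\hat w_{\theta_t}))\big].$$

As in TPO, $O(\cdot)$ hides factors independent of $T$, $\epsilon$ and $m$.

**Theorem 3.1.** *Let $\zeta=1/\sqrt m$ and suppose Assumptions 2.1–2.3 hold. For any fixed $c,\rho>0$, under either i.i.d. or Markov sampling,*

$$\Delta_V=O\Big(\frac1{\sqrt T}+\epsilon^2+\frac1m\Big),\qquad\Delta_Q=O\Big(\frac1m\Big).$$

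*The constants are polynomial in $\kappa$. The bounds therefore hold both with high probability and on average over the initialization.*

Theorem 3.1 of TPO bounds both errors by $O(1/\sqrt T)+O(\epsilon)+\tilde O(1/\sqrt m)$, with an extra factor $\log^2T$ in the first term under Markov sampling. The theorem above implies both cases.

Our second result is expressed through the nonlinearity of the critic,

$$\eta=\max_z\ \max_{w,\tilde w\in W}\|\nabla Q(z,w)-\nabla Q(z,\tilde w)\|.$$

**Theorem 3.2.** *Let $\zeta\in\{1/\sqrt m,1\}$ and suppose Assumptions 2.1–2.5 hold. For each $c>0$ there is $\rho_0>0$, independent of $T,\epsilon,m$, such that for any fixed $\rho\le\rho_0$, under either sampling,*

$$\Delta_V+\Delta_Q=O\Big(\frac1{\sqrt T}+\epsilon^2+\eta^2\Big).$$

*If $\zeta=1/\sqrt m$, then $\eta^2=O(1/m)$. If $\zeta=1$ and the entries of $b$ are independent, centered, and independent of $w_0$, then $\eta^2=O(\log m/m)$ with probability at least $1-1/m$ over $b$.*

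We compare these results with TPO in three respects.

- **Hypotheses.** Theorem 3.1 uses none of their Assumptions 2.3 and 2.6–2.9.
- **Step-sizes.** Theorem 3.1 allows every ratio $\rho$. Theorem 3.2 requires a small constant ratio. So does the small-gain step of TPO, whose Lemma G.1 needs its denominator $1-2a_1b_1$ to be positive.
- **Output scale.** At $\zeta=1/\sqrt m$, training changes the critic's output by only $O(1/\sqrt m)$. Thus a wide network can have small $\epsilon$ only if it is already accurate at initialization. The proof of Theorem 3.2 makes no use of this. Its main bound holds for any continuously differentiable critic with bounded gradient on $W$.

## 4 Tools in Our Analysis

### 4.1 A Single Error Quantity

We reduce both theorems to a bound on

$$U=\operatorname{Av}\big[\|u_t\|_\infty^2\big],\qquad u_t=Q(w_t)-Q^*_{\theta_t}.$$

The reduction is the standard descent argument for nonconvex stochastic gradient methods (Ghadimi & Lan (2013)), with a bias term. It also bounds

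$$G=\operatorname{Av}\big[\|\bar g_t\|^2\big],\qquad\bar g_t=\mathbb E_tg_t,$$

which controls the mean motion of the critic's target $\hat w_{\theta_t}$. Retaining $G$ and expanding the target to second order are ideas we take from Chen et al. (2021) and Shen & Chen (2022). TPO use the same expansion.

### 4.2 Telescoping Along the Trajectory

For real numbers $x,y$,

$$x(x-\gamma y)\ge(1-\gamma)x^2+\frac\gamma2(x^2-y^2),\tag{4}$$

since the difference of the two sides is $\frac\gamma2(x-y)^2$. Take $x$ and $y$ to be the critic errors at consecutive state-action pairs. In stationarity, $x^2-y^2$ has mean zero. This fact underlies Tsitsiklis & Van Roy (1997) and the gradient splitting of Ollivier (2018) and Liu & Olshevsky (2021).

Along a Markov trajectory the same term telescopes, up to $O(\alpha)$ per step. We therefore never compare the sampled TD update with its stationary mean. Summing TD errors along a trajectory has precedents in the worst-case analyses of Schapire & Warmuth (1996) and Sun & Bagnell (2015). Here it is applied while the policy changes.

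## 5 Conclusion

The convergence theorem of TPO follows from a Lipschitz estimate on the forward pass and the descent inequality for the actor. At the neural tangent scale, where the critic has to track its target, a telescoping sum and a squared-distance calculation supply the missing bound. Both arguments improve the dependence on $\epsilon$ and $m$ and remove the logarithms in $T$.

## A Sketch of Proof

*Step 1: The network.* Appendix B shows that $\|u_t\|_\infty\le\epsilon+O(\zeta)$ on every sample path.

*Step 2: The actor.* Appendix C bounds $\Delta_V$ and $G$ in terms of $U$. This completes the proof of Theorem 3.1, and hence of the theorem of TPO.

*Step 3: The critic, for Theorem 3.2 only.* Appendix D bounds $U$ by a multiple of $\rho(U+G)$ plus small terms and substitutes Step 2. Appendix E estimates $\eta$.

Throughout, $C$ is a constant that may change from line to line. It may depend on the MDP, on $K,\sigma,\sigma_w,\kappa,c$, and on the constants in the assumptions. It never depends on $t,T,m,\epsilon$ or $\rho$.

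## B Auxiliary Lemmas

### B.1 Properties of the Neural Network

**Lemma B.1.** *For $w,\tilde w\in W$ and a common input, the corresponding layers satisfy*

$$\|x^{(k)}\|\le C,\qquad\|y^{(k)}-\tilde y^{(k)}\|\le C\|w-\tilde w\|,\qquad\|x^{(k)}-\tilde x^{(k)}\|\le\frac C{\sqrt m}\|w-\tilde w\|.$$

*Consequently, on $W$ the function $Q(z,\cdot)$ is $C\zeta$-Lipschitz and bounded by $C\zeta\sqrt m$.*

*Proof.* By (3) and the Lipschitz property of $\sigma$,

$$\begin{aligned}
\|x^{(k)}\|&\le|\sigma(0)|+L_\sigma\kappa\|x^{(k-1)}\|,\\
\|y^{(k)}-\tilde y^{(k)}\|&\le\|w-\tilde w\|\,\|x^{(k-1)}\|+\kappa\sqrt m\,\|x^{(k-1)}-\tilde x^{(k-1)}\|,\\
\sqrt m\,\|x^{(k)}-\tilde x^{(k)}\|&\le L_\sigma\|y^{(k)}-\tilde y^{(k)}\|.
\end{aligned}$$

Induction from $x^{(0)}=\tilde x^{(0)}$ gives the three bounds, with constants polynomial in $\kappa$. The claims about $Q$ follow from $\|b\|\le\sqrt m$. $\square$

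Since $w_t$ and $\hat w_{\theta_t}$ both lie in $W$, we obtain

$$\|Q(w_t)-Q(\hat w_{\theta_t})\|_\infty\le C\zeta,\qquad\|u_t\|_\infty\le\epsilon+C\zeta.\tag{5}$$

### B.2 Smoothness of the Value Functions

**Lemma B.2.** *As functions of $\theta$, each of $\pi_\theta(z)$, $Q^*_\theta(z)$ and $V^*_\theta$ is bounded and has a bounded Lipschitz gradient.*

*Proof.* For $\pi_\theta$, use $\nabla\pi_\theta=\pi_\theta\nabla\ln\pi_\theta$ and Assumption 2.1. By (1) and Cramer's rule, $Q^*$ and $V^*$ are rational functions of the table $(\pi(z))_z$. Their denominator $\det(I-\gamma P_\pi)$ does not vanish on the compact convex set of all policies, because $P_\pi$ is stochastic. They and their first two derivatives are therefore bounded on that set. Now apply the chain rule. $\square$

By (5) and the two lemmas, $u_t$, $Q(w_t)$, $\delta_t$, $g_t$ and $\nabla Q(z,w_t)$ are all bounded by $C$ on every sample path.

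## C Actor Update Analysis

**Lemma C.1.** $\ \Delta_V+G\le CU+C(\rho+1/\rho)/\sqrt T.$

*Proof.* By (2) and Assumption 2.1,

$$\|\bar g_t-\nabla V^*_{\theta_t}\|=\frac1{1-\gamma}\big\|\mathbb E_t[u_t(\hat z_t)\nabla\ln\pi_{\theta_t}(\hat z_t)]\big\|\le C\|u_t\|_\infty.$$

The smoothness of $V^*_\theta$ and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ give

$$\begin{aligned}
\mathbb E_tV^*_{\theta_{t+1}}&\le V^*_{\theta_t}-\rho\alpha\langle\nabla V^*_{\theta_t},\bar g_t\rangle+C\rho^2\alpha^2\\
&\le V^*_{\theta_t}-\frac{\rho\alpha}2\big(\|\nabla V^*_{\theta_t}\|^2+\|\bar g_t\|^2-C\|u_t\|_\infty^2\big)+C\rho^2\alpha^2.
\end{aligned}$$

Take expectations, sum over $t$, and divide by $\rho\alpha T/2$. Since $V^*_\theta$ is bounded, we get $\Delta_V+G\le CU+C/(\rho\alpha T)+C\rho\alpha$. $\square$

**Proof of Theorem 3.1.** With $\zeta=1/\sqrt m$, the first bound in (5) gives $\Delta_Q\le C/m$. The second gives $U\le2\epsilon^2+C/m$, which we insert into Lemma C.1. Every constant used so far is polynomial in $\kappa$. $\square$

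## D Critic Update Analysis

We now add Assumptions 2.4 and 2.5 and take $\rho\le1$. Both $w_t$ and $\theta_t$ move by at most $C\alpha$ per step. Lemmas B.1 and B.2 then give, on every sample path,

$$\|u_{t+1}-u_t\|_\infty+\|\pi_{\theta_{t+1}}-\pi_{\theta_t}\|_\infty\le C\alpha.\tag{6}$$

Also, the Bellman equation (1) gives

$$\mathbb E_t[\delta_t\mid z_t]=\mathbb E_t[\gamma u_t(z'_t)-u_t(z_t)\mid z_t].\tag{7}$$

We bound the quantity $X=\operatorname{Av}[-u_t(z_t)\delta_t]$ from below and from above.

### D.1 A Lower Bound from the Trajectory

**Lemma D.1.** *There is a constant $p>0$ such that $X\ge(1-\gamma)pU-C/\sqrt T$.*

*Proof.* By (7) and (4),

$$X\ge(1-\gamma)\operatorname{Av}[u_t(z_t)^2]+\frac\gamma2\operatorname{Av}[u_t(z_t)^2-u_t(z'_t)^2].\tag{8}$$

Under i.i.d. sampling, $z_t$ and $z'_t$ both have conditional law $\mu_{\theta_t}$. The second average is then zero and the first is at least $\mu_{\min}U$. It remains to treat Markov sampling.

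*The second average.* Put $h_t(s)=\sum_a\pi_{\theta_t}(s,a)u_t(s,a)^2$. By (6), $\|h_{t+1}-h_t\|_\infty\le C\alpha$ on every sample path. Averaging out $a_t$ and $a'_t$ gives

$$\mathbb E[u_t(z_t)^2-u_t(z'_t)^2]=\mathbb E[h_t(s_t)-h_t(s_{t+1})]\ge\mathbb E[h_t(s_t)-h_{t+1}(s_{t+1})]-C\alpha.$$

The right side telescopes, so the second average in (8) is at least $-C/T-C\alpha$.

*The first average.* Choose a constant $\tau$ with $C_0\beta^\tau\le\mu_{\min}/2$. If the policy were held at $\pi_{\theta_t}$, each state would occur at time $t+\tau$ with at least half its stationary probability. Each pair would then have probability at least $\mu_{\min}/2$.

In the algorithm, $\|\theta_{t+j}-\theta_t\|\le C\tau\alpha$ for $0\le j\le\tau$, whatever the history. Since $\ln\pi_\theta$ is Lipschitz, $\pi_{\theta_{t+j}}\ge e^{-C\tau\alpha}\pi_{\theta_t}$ entrywise. Apply this successively to the $\tau+1$ actions of a path, and sum over the paths ending at $z$. As $\alpha\le c$, we get for every $z$

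$$\mathbb E_t\mathbf 1\{z_{t+\tau}=z\}\ge p:=e^{-C\tau(\tau+1)c}\,\mu_{\min}/2.$$

Since $u_t$ is known at time $t$, this and (6) imply

$$p\,\mathbb E\|u_t\|_\infty^2\le\mathbb E\,u_t(z_{t+\tau})^2\le\mathbb E\,u_{t+\tau}(z_{t+\tau})^2+C\tau\alpha.$$

Here we let the recursion run $\tau$ steps beyond $T$. Shifting the index by $\tau$ changes the average of a bounded sequence by at most $C\tau/T$. Hence the first average in (8) is at least $pU-C/\sqrt T$. $\square$

### D.2 An Upper Bound from the Update

**Lemma D.2.** *With $\xi=\epsilon+\eta$,*

$$X\le C\xi\sqrt U+C\rho\,(U+G+\xi^2)+C/\sqrt T.$$

*Proof.* Let $e_t=w_t-\hat w_{\theta_t}$, so that $\|e_t\|\le2\sigma_w$. By Assumption 2.4,

$$\|\hat w_{\theta_{t+1}}-\hat w_{\theta_t}+\rho\alpha J_{\theta_t}g_t\|\le C\alpha^2.$$

Projection onto $W$ does not increase the distance to $\hat w_{\theta_{t+1}}\in W$. Expanding the square therefore gives

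$$\|e_{t+1}\|^2\le\|e_t\|^2+2\alpha\delta_t\langle e_t,\nabla Q(z_t,w_t)\rangle+2\rho\alpha\langle J_{\theta_t}^Te_t,g_t\rangle+C\alpha^2.$$

For the first inner product, the mean-value theorem and Assumption 2.3 give, for every $z$,

$$|\langle e_t,\nabla Q(z,w_t)\rangle-u_t(z)|\le2\sigma_w\eta+\epsilon,$$

while (7) gives $|\mathbb E_t[\delta_t\mid z_t]|\le2\|u_t\|_\infty$. For the second, Assumptions 2.3 and 2.4 give

$$\|J_{\theta_t}^Te_t\|\le C(\|u_t\|_\infty+\xi).\tag{9}$$

Thus

$$\mathbb E_t[-u_t(z_t)\delta_t]\le\frac{\|e_t\|^2-\mathbb E_t\|e_{t+1}\|^2}{2\alpha}+C\xi\|u_t\|_\infty+C\rho(\|u_t\|_\infty+\xi)\|\bar g_t\|+C\alpha.$$

Now average. The first term on the right telescopes to at most $2\sigma_w^2/(\alpha T)$. Apply Jensen's inequality to the second term and $2xy\le x^2+y^2$ to the third. $\square$

### D.3 Combining the Bounds

**Proof of Theorem 3.2.** Lemma C.1 gives $\rho G\le C\rho U+C/\sqrt T$. Substituting into Lemmas D.1 and D.2 yields, for a constant $C_1$ independent of $\rho$,

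$$U\le C_1\big(\xi\sqrt U+\rho U+\xi^2+1/\sqrt T\big).$$

Take $\rho_0=\min\{1,1/(4C_1)\}$ and use $C_1\xi\sqrt U\le U/4+C_1^2\xi^2$. Then $U\le C(\xi^2+1/\sqrt T)$. Lemma C.1 now bounds $\Delta_V$, and Assumption 2.3 gives $\Delta_Q\le4U+4\epsilon^2$. The estimates for $\eta$ are proved in Lemma E.1. $\square$

*Remark.* The lower bound in Assumption 2.4 cannot hold when the weights outnumber the state-action pairs. We used it only to obtain (9), which can hold at any width. For example, let $M$ be the Jacobian of $Q(w)$ at $w_0$. Suppose its nonzero singular values are bounded below by a positive constant and every $\hat w_\theta-w_0$ lies in its row space. The columns of $J_\theta$ then lie in that space, so $\|J_{\theta_t}^Te_t\|\le C\|Me_t\|$. Since $\|Me_t-u_t\|_\infty\le2\sigma_w\eta+\epsilon$, inequality (9) follows.

## E Nonlinearity of the Network

The following is a direct version of the near-linearity estimate of Liu et al. (2020). As in their work, the key quantity is the largest entry of a backpropagated vector.

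**Lemma E.1.** *If $\zeta=1/\sqrt m$, then $\eta\le C/\sqrt m$. If $\zeta=1$ and $b$ is as in Theorem 3.2, then $\eta\le C\sqrt{\log m/m}$ with probability at least $1-1/m$.*

*Proof.* The first claim follows from $\|\nabla Q\|\le C\zeta$. For the second, let $\zeta=1$ and $m\ge2$. The chain rule reads

$$v^{(K)}=b,\qquad q^{(k)}=\sigma'(y^{(k)})\odot v^{(k)},\qquad v^{(k-1)}=\frac{(w^{(k)})^Tq^{(k)}}{\sqrt m},\qquad\nabla_{w^{(k)}}Q=\frac{q^{(k)}(x^{(k-1)})^T}{\sqrt m},$$

where $\odot$ is the entrywise product. A subscript $0$ denotes evaluation at $w_0$.

By (3), $v_0^{(k)}=M_kb$ for a matrix $M_k$ that depends only on $w_0$ and $z$ and satisfies $\|M_k\|_{\rm op}\le(\kappa L_\sigma)^{K-k}$. In particular, $\|q_0^{(k)}\|\le C\sqrt m$. Each row $\ell$ of $M_k$ has norm at most $C$, and Hoeffding's inequality gives

$$P(|\langle\ell,b\rangle|>t)\le2e^{-t^2/(2\|\ell\|^2)}.$$

Take a union bound over the $Km|S||A|$ rows. With probability at least $1-1/m$, we have $\|v_0^{(k)}\|_\infty\le B:=C\sqrt{\log m}$ for all $z$ and $1\le k\le K$.

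On this event, every $w\in W$ satisfies

$$\begin{aligned}
\|q^{(k)}-q_0^{(k)}\|&\le L_\sigma\|v^{(k)}-v_0^{(k)}\|+H_\sigma B\,\|y^{(k)}-y_0^{(k)}\|,\\
\|v^{(k-1)}-v_0^{(k-1)}\|&\le\kappa\|q^{(k)}-q_0^{(k)}\|+\sigma_w\|q_0^{(k)}\|/\sqrt m.
\end{aligned}$$

Lemma B.1 gives $\|y^{(k)}-y_0^{(k)}\|\le C$. Downward induction from $v^{(K)}=v_0^{(K)}$ therefore yields $\|q^{(k)}-q_0^{(k)}\|\le C(B+1)$. Using Lemma B.1 once more,

$$\|\nabla_{w^{(k)}}Q(z,w)-\nabla_{w^{(k)}}Q(z,w_0)\|\le\frac{\|q^{(k)}-q_0^{(k)}\|\,\|x^{(k-1)}\|+\|q_0^{(k)}\|\,\|x^{(k-1)}-x_0^{(k-1)}\|}{\sqrt m}\le\frac{C(B+1)}{\sqrt m}.$$

Summing over the $K$ layers and applying the triangle inequality through $w_0$ bounds $\eta$. $\square$
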